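\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbf{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\tO}{\tilde{\mathcal{O}}}
\newcommand{\JL}{J_{\mathrm{L}}}
\newcommand{\ba}{\bar{\alpha}}
\newcommand{\bb}{\bar{\beta}}
\newcommand{\ea}{\epsilon_{\mathrm{app}}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\ve}{\varepsilon}
\newcommand{\tth}{\tilde{\theta}}
\newcommand{\Reg}{\mathrm{Reg}_T}
\newcommand{\Vio}{\mathrm{Vio}_T}

\title{Exact Regret Exponents of the Primal-Dual Policy Gradient Algorithm for Average Reward Constrained MDPs with General Parameterized Policies}
\author{Claude}
\date{Autonomous unpublished manuscript}

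\begin{document}
\maketitle

\begin{abstract}
This paper determines how fast the plain primal-dual policy gradient algorithm learns an average reward Constrained Markov Decision Process (CMDP) with general parameterized policies. Assume weak gradient domination and a binding constraint. With the best constant step sizes and batch size, the worst-case maximum of regret and constraint violation is $T^{3/4+o(1)}$ when the gains have Lipschitz gradients, and $T^{2/3+o(1)}$ when they have Lipschitz Hessians. Both exponents are below the previous $4/5$. They are attained by updating the multiplier faster than the policy, without knowledge of the mixing time. If the dual step size is at most the primal one, the exponent $4/5$ cannot be improved under Lipschitz gradients.
\end{abstract}

\section{Introduction}

Many applications of Reinforcement Learning (RL) ask an agent to earn a high long-run reward while staying within a budget. Average reward Constrained Markov Decision Processes (CMDPs) model such tasks. When the state space is large, the policy is described by a parameter vector, and the basic learning method is primal-dual policy gradient (PG). It ascends the Lagrangian in the policy parameter with step size $\alpha$ and descends it in the multiplier with step size $\beta$. Classical analyses make the multiplier the slow variable \cite{borkar,tessler}.

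Bai, Mondal and Aggarwal \cite{bai} gave the first regret analysis of this method for average reward CMDPs with general parameterization. With a slow multiplier they obtained $\tO(T^{4/5})$ regret and violation. They asked whether the gap to the unconstrained bound $\tO(T^{3/4})$ of \cite{baiun} can be closed, and whether knowledge of the mixing time can be avoided. Later work reached faster rates by changing the algorithm, using natural gradients and critics \cite{xu,naskar1}. The rate of the basic method remained unknown, and so did the question of whether a constraint slows it down at all. We settle both.

\begin{table}[h]
\centering\small
\begin{tabular}{|l|c|c|c|}
\hline
Algorithm & Lipschitz & Upper bound & Lower bound\\
\hline
Primal-dual PG, $\beta\le\alpha$ & gradient & $4/5$ \cite{bai} & $4/5$ (this paper)\\
Primal-dual PG, best tuning & gradient & $3/4$ (this paper) & $3/4$ (this paper)\\
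Primal-dual PG, best tuning & Hessian & $2/3$ (this paper) & $2/3$ (this paper)\\
Unconstrained PG, best tuning & gradient & $2/3$ (\cite{yuan}, Remark \ref{rem:unc}) & $2/3$ (Remark \ref{rem:unc})\\
\hline
\end{tabular}
\caption{Exponents of $T$ in regret and violation. The assumptions of \cite{bai} differ from ours; see Remark \ref{rem:gd}.}
\end{table}

\textbf{Challenges and Contribution:} Let $\kappa=\alpha/\beta$, and let $\ba,\bb$ be the step sizes divided by the batch size. Put $\nu=0$ for Lipschitz gradients and $\nu=1$ for Lipschitz Hessians. For \emph{every} tuning with $\alpha\le\beta\le1$, we show that the worst-case maximum of regret and violation is
\[
T^{o(1)}\cdot\min\Big\{T,\ \frac1{\ba}+\big(\bb+\kappa^{(1+\nu)/2}\big)T\Big\}.
\]
We also show that tunings with $\beta\le\alpha$ have strictly worse optimal exponents.
\begin{itemize}
\item With a fast multiplier, the gradient of the Lagrangian need not become small, because the multiplier may oscillate forever. We show instead that the parameter stays close to the surface on which the constraint is tight, and that its approximate projection follows the gradient flow on that surface.
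\item A standard Moreau envelope analysis pays $\sqrt{\bb}$ for the noise in the multiplier. Ours pays $\bb$. With Lipschitz Hessians, we also show that the first-order effect of the oscillation cancels. This cancellation yields the exponent $2/3$.
\item Oscillation alone does not imply regret, since errors of opposite sign cancel. Our lower bound uses a gate that converts persistent motion of one coordinate into a force blocking another. The instance satisfies gradient domination with zero error, yet the algorithm never passes the gate.
\item The three terms that \cite{bai} balances to obtain $T^{4/5}$ all occur in our lower bound. Under Lipschitz gradients, a constraint raises the best exponent of PG from $2/3$ to $3/4$.
\end{itemize}
These are results about one algorithm with constant step sizes. They do not improve the $\tO(T^{-1/2})$ convergence rates obtained by other algorithms under other assumptions. They show that no such tuning of plain primal-dual PG reaches that rate.

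\textbf{Related work for constrained RL:} Tabular and linear average reward CMDPs are studied in \cite{chen,wei,yu1,yu2}. With general parameterization, natural actor-critic methods attain rate $\tO(T^{-1/2})$ up to approximation errors \cite{xu,naskar1}. Our gradient domination assumption follows Montenegro et al.\ \cite{monte}. They regularize the multiplier, update it faster than the policy, and prove an $\tO(\epsilon^{-7})$ last-iterate sample complexity in the discounted and episodic settings. Penalty and augmented Lagrangian methods appear in \cite{wolf,lu}. For one binding constraint, Theorem \ref{thm:conv} gives $\tO(\epsilon^{-4})$ for the last iterate without regularization.

\textbf{Related work for descent-ascent dynamics:} Making the inner player fast and tracking a Moreau envelope is due to Lin, Jin and Jordan \cite{ljj}, building on \cite{dd}. We use their argument for the initial phase. Following a projection of the iterates onto an active manifold is an idea from \cite{ddj}, and our potential function is Fletcher's \cite{fletcher}. The oscillator view of multiplier updates appears in \cite{platt,stooke,baelde}. Limit cycles of descent-ascent are studied in \cite{hsieh}, and Ha \cite{ha} uses one to prove lower bounds for nonconvex-P{\L} games. Our gate is related to the drift that noise and oscillation induce in gradient descent \cite{blanc,damian}.

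\section{Formulation}

Consider a CMDP with finite state and action spaces, reward $r(s,a)\in[0,1]$, cost $c(s,a)\in[-1,1]$, and policies $\pi_\theta$, $\theta\in\mathbb{R}^{\mathrm d}$.

\begin{assumption}\label{as:mix}
For each $\theta$, the induced chain $P^{\pi_\theta}$ has a stationary distribution $d^{\pi_\theta}$, and $\|(P^{\pi_\theta})^t(s,\cdot)-d^{\pi_\theta}\|_1\le2\cdot2^{-\lfloor t/t_{\mathrm{mix}}\rfloor}$ for all $s,t$.
\end{assumption}

Let $J_r(\theta)$ and $J_c(\theta)$ be the average reward and cost, which we call the gains. A policy is feasible if $J_c\ge0$. The Lagrangian is $\JL(\theta,\lambda)=J_r(\theta)+\lambda J_c(\theta)$. Fix a class $\Pi$ of stationary policies that contains every $\pi_\theta$, for example the parameterized class itself or all stationary policies. Define
\[
J_D(\lambda)=\sup_{\pi\in\Pi}\,(J_r^\pi+\lambda J_c^\pi),\qquad J^*=\inf_{\lambda\ge0}J_D(\lambda).
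\]
By weak duality, $J^*$ is at least the reward of every feasible policy in $\Pi$. The learner follows a single trajectory. Its regret and constraint violation are
\[
\Reg=\sum_{t=0}^{T-1}\big(J^*-r(s_t,a_t)\big),\qquad \Vio=-\sum_{t=0}^{T-1}c(s_t,a_t).
\]

Throughout, $T$ is sufficiently large. The letter $C$ and the notation $\cO$ hide constants that depend only on the \emph{problem constants} $t_{\mathrm{mix}},\delta,\lambda_0,L,D,\Delta_0$ of our assumptions. The notation $\tO$ also hides powers of $\log T$. An event holds with high probability (w.h.p.) if its failure probability is smaller than every fixed power of $1/T$. We write $x_\pm=\max\{\pm x,0\}$.

\section{The Primal-Dual Algorithm}\label{sec:alg}

\begin{assumption}[Slater condition and binding constraint]\label{as:slater}
There is a $\bar\theta$ with $J_c(\bar\theta)\ge\delta>0$, and $J_D$ has a minimizer $\lambda^*\ge\lambda_0>0$.
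\end{assumption}

Since $\lambda^*\delta\le J_D(\lambda^*)\le J_D(0)\le1$, we have $\lambda^*\le1/\delta$. As in \cite{bai}, the multiplier is projected onto $[0,\Lambda]$ with $\Lambda=2/\delta$. Thus $\lambda^*$ is at distance at least $\lambda_0$ from both endpoints.

\begin{algorithm}[h]
\caption{Primal-Dual Policy Gradient}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} step sizes $\alpha,\beta\in(0,1]$, batch size $B\ge1$, initial $\theta_1$ and $\lambda_1\in[0,\Lambda]$. Set $N=\lceil\log^2T\rceil$.
\FOR{epochs $k=1,2,\dots$ until $T$ steps have been taken}
\FOR{$i=1,\dots,B$}
\STATE Follow $\pi_{\theta_k}$ for $2N$ steps. Let $t_i$ be the time of the $(N+1)$th of them.
\STATE $\omega_{k,i}=\nabla\log\pi_{\theta_k}(a_{t_i}|s_{t_i})\sum_{t=t_i}^{t_i+N-1}(r+\lambda_kc)(s_t,a_t)$, \quad $\hat J_{k,i}=c(s_{t_i},a_{t_i})$
\ENDFOR
\STATE Let $\omega_k$ and $\hat J_k$ be the averages over $i$.
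\STATE $\theta_{k+1}=\theta_k+\alpha\omega_k$, \quad $\lambda_{k+1}=\mathcal P_{[0,\Lambda]}[\lambda_k-\beta\hat J_k]$
\ENDFOR
\end{algorithmic}
\end{algorithm}

Algorithm \ref{alg} uses the update of \cite{bai}. We replace their advantage estimator, which needs the mixing and hitting times, by a truncated likelihood ratio estimator. An epoch has length $H=2NB$, and $K=\lfloor T/H\rfloor$ epochs are completed. We call $(\alpha,\beta,B)$ a \emph{tuning} and write
\[
\ba=\alpha/B,\qquad\bb=\beta/B,\qquad\kappa=\alpha/\beta,\qquad\iota=\log^3T .
\]
The estimation errors are $\eta_k=\omega_k-\nabla\JL(\theta_k,\lambda_k)$ and $\eta_k'=\hat J_k-J_c(\theta_k)$.

\section{Global Convergence Analysis}\label{sec:conv}

We need two further assumptions. Fix $\nu\in\{0,1\}$.

\begin{assumption}\label{as:smooth}
The score satisfies $\|\nabla\log\pi_\theta(a|s)\|\le L$. The derivatives of $J_r$ and $J_c$ up to order $1+\nu$ are bounded by $L$ and are $L$-Lipschitz.
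\end{assumption}

Let $\Phi(\theta)=\min_{\lambda\in[0,\Lambda]}\JL(\theta,\lambda)$. Note that $\Phi\le J^*$.

\begin{assumption}[Weak gradient domination]\label{as:gd}
We have $\Phi(\theta_1)\ge J^*-\Delta_0$ for some $\Delta_0>0$. For all $\lambda\in[0,\Lambda]$ and all $\theta$ with $\Phi(\theta)\ge J^*-2\Delta_0$,
\begin{equation}\label{eq:gd}
J_D(\lambda)-\JL(\theta,\lambda)\le\ea+D\|\nabla\JL(\theta,\lambda)\| .
\end{equation}
\end{assumption}

\begin{remark}\label{rem:gd}
For $\Pi=\{\pi_\theta\}$, inequality \eqref{eq:gd} is Assumption 3.2 of \cite{monte} with exponent one. It holds with $\ea=0$ if, for instance, both gains are concave on a bounded convex set that contains the superlevel set and a maximizer of each $\JL(\cdot,\lambda)$. The Fisher non-degeneracy and transfer error assumptions of \cite{bai} give the same type of inequality on all of $\mathbb R^{\mathrm d}$, against the constrained optimum only. Naskar et al.\ \cite{naskar2} show that such a global inequality already places every policy within the error floor. This is why we impose \eqref{eq:gd} only on a superlevel set. The condition $\lambda^*\ge\lambda_0$ is not used in \cite{bai}.
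\end{remark}

\begin{lemma}\label{lem:noise}
We have $\|\omega_k\|\le CN$ and $|\hat J_k|\le1$. Let $W_k$ be scalars or matrices of norm at most one, each determined before epoch $k$. Then w.h.p., for all $k<k'$,
\[
\Big\|\sum_{j=k}^{k'-1}W_j\eta_j\Big\|\le\iota\sqrt{(k'-k)/B},
\]
and the same holds with $\eta'_j$ in place of $\eta_j$.
\end{lemma}

In the rest of this section, Assumptions \ref{as:mix}--\ref{as:gd} hold and $\ea\le\epsilon_0$, where $\epsilon_0>0$ depends only on the problem constants. The lemmas also assume that $\kappa$ and $\bb$ are below a sufficiently large power of $1/\log T$; otherwise Theorem \ref{thm:conv} is trivial. Note that $\alpha\le\kappa$. Define
\[
G=J^*-\JL(\cdot,\lambda^*)\ge0,\qquad n=\nabla J_c,\qquad e=\frac{n}{\|n\|^2},\qquad q=\langle\nabla G,e\rangle,\qquad p=\nabla G-qn .
\]
Thus $p$ is the component of $\nabla G$ tangent to the level sets of $J_c$. Put $x_k=J_c(\theta_k)$ and $\mu_k=\lambda_k-\lambda^*$. A subscript $k$ on a function denotes its value at $\theta_k$, and $\Delta$ denotes a forward difference in $k$. Then
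\begin{equation}\label{eq:split}
\nabla\JL(\theta_k,\lambda_k)=-p_k+(\mu_k-q_k)n_k .
\end{equation}

\begin{lemma}\label{lem:geo}
There is a constant $\Delta_1\in(0,\Delta_0]$ such that $\|n\|\ge1/C$ and $|q|\le\lambda_0/4$ on $\mathcal U=\{\Phi\ge J^*-2\Delta_1\}$.
\end{lemma}

On $\mathcal U$, the functions $e,q,p$ are therefore bounded and Lipschitz, and so are their derivatives if $\nu=1$. Next, the iterates enter $\mathcal U$ and settle into a thin layer around the surface $J_c=0$.

\begin{lemma}\label{lem:layer}
Let $\varrho=\sqrt\kappa+\bb\iota^2$. There is a $k_1=\cO(1/\alpha)$ such that w.h.p.\ $\Phi(\theta_k)\ge J^*-\Delta_1$ and $|x_k|\le C\varrho$ for all $k\ge k_1$.
\end{lemma}

A \emph{window} is a set of at most $2/\alpha$ consecutive epochs from $k_1$ onward. Although $x_k$ can oscillate with amplitude $\sqrt\kappa$, its weighted sum over a window is much smaller.

\begin{lemma}\label{lem:avg}
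Let $f$ be bounded and Lipschitz on $\mathcal U$. Then w.h.p., on every window,
\[
\Big\|\alpha\sum_kf_kx_k\Big\|+\Big\|\sum_kf_kx_k\Delta x_k\Big\|=\tO(\kappa+\bb).
\]
\end{lemma}

The point $\tth_k=\theta_k-x_ke_k$ is an approximate projection of $\theta_k$ onto the surface. It follows the gradient flow there, whatever the multiplier does.

\begin{lemma}\label{lem:shadow}
There is an $\epsilon=\tO(\kappa^{(1+\nu)/2}+\bb)$ such that w.h.p., on every window $\{k,\dots,k'-1\}$,
\[
|J_c(\tth_k)|\le\epsilon,\qquad\Big\|\tth_{k'}-\tth_k+\alpha\sum_{j=k}^{k'-1}p(\tth_j)\Big\|\le\epsilon .
\]
\end{lemma}

Applying gradient domination at $\tth_k$ gives the global convergence result.

\begin{theorem}\label{thm:conv}
Under Assumptions \ref{as:mix}--\ref{as:gd} with $\ea\le\epsilon_0$, w.h.p., for all $k\le K$,
\begin{gather*}
G(\theta_k)\le2\ea+\tO\Big(\kappa^{\frac{1+\nu}2}+\bb+\frac1{\alpha k}\Big),\qquad
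|J_c(\theta_k)|\le\tO\Big(\sqrt\kappa+\bb+\frac1{\alpha k}\Big),\\
\Big|\frac1k\sum_{j\le k}J_c(\theta_j)\Big|\le\tO\Big(\kappa+\bb+\frac1{\alpha k}\Big).
\end{gather*}
\end{theorem}

Since $J^*-J_r=G+\lambda^*J_c$, the tuning $(T^{-3/4},T^{-1/4},1)$ produces a last iterate with optimality gap $2\ea+\tO(T^{-1/4})$ and violation $\tO(T^{-1/4})$.

\section{Regret and Violation Analysis}\label{sec:reg}

Summing Theorem \ref{thm:conv} over the epochs bounds the regret and violation measured through the gains. The difference between gains and realized values telescopes, as in \cite{bai}.

\begin{theorem}\label{thm:reg}
Under Assumptions \ref{as:mix}--\ref{as:gd} with $\ea\le\epsilon_0$, Algorithm \ref{alg} satisfies
\[
\E[\Reg]\le2\ea T+\tO\Big(\frac1\ba+\big(\bb+\kappa^{\frac{1+\nu}2}\big)T\Big),\qquad
\E[\Vio]\le\tO\Big(\frac1\ba+(\bb+\kappa)T\Big).
\]
For $\nu=0$ and the tuning $(T^{-3/4},T^{-1/4},1)$, both $\tO$ terms are $\tO(T^{3/4})$. For $\nu=1$ and the tuning $(T^{-2/3},T^{-1/3},1)$, both are $\tO(T^{2/3})$.
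\end{theorem}

The violation bound contains no approximation term. Neither bound involves a hitting time or the number of states.

\section{Lower Bound Analysis}\label{sec:low}

An \emph{instance} consists of a CMDP, a policy class and an initial point $(\theta_1,\lambda_1)$. For a given tuning, define
\[
\cR=\frac1T\,\sup\,\max\{\E[\Reg],\E[\Vio]\}.
\]
The supremum runs over instances that satisfy Assumptions \ref{as:mix}--\ref{as:gd} with $\Pi=\{\pi_\theta\}$, $\ea=0$, and the absolute problem constants fixed in Appendix \ref{app:inst}. Our hard instances have one state, sixteen actions and four parameters.

Fix $\zeta>0$ and put $\ve=T^{-\zeta}$. Write $A\succeq A'$ if $A\ge\ve^{C}A'$ for an absolute constant $C$, for all large $T$, uniformly over tunings. There are four obstructions. First, both variables need time to move.

\begin{lemma}\label{lem:slow}
$\cR\ge C^{-1}\min\{1,1/(\ba T)\}$ and $\cR\succeq\min\{1,1/(\bb T)\}$.
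\end{lemma}

Second, noise in the policy update can hold the gate closed.

\begin{lemma}\label{lem:primal}
$\cR\succeq\ba^{(1+\nu)/(2+\nu)}$.
\end{lemma}

Third, noise drives the multiplier against zero, where the projection discards unused budget.

\begin{lemma}\label{lem:dual}
If $\kappa\le\ve\bb$, then $\cR\succeq\bb$.
\end{lemma}

Fourth, the oscillation between policy and multiplier can hold the gate closed.

\begin{lemma}\label{lem:ratio}
$\cR\succeq\min\{\kappa^{(1+\nu)/2},\kappa^{-1/2}\}$.
\end{lemma}

The condition in Lemma \ref{lem:dual} can now be dropped: use Lemma \ref{lem:ratio} if $\ve\bb<\kappa\le1$, and Lemma \ref{lem:primal} if $\kappa>1$. Since $\zeta$ is arbitrary, we obtain the following.

\begin{theorem}\label{thm:low}
Uniformly over all tunings,
\[
\cR\ge T^{-o(1)}\min\Big\{1,\ \frac1{\ba T}+\frac1{\bb T}+\ba^{\frac{1+\nu}{2+\nu}}+\bb+\min\big\{\kappa^{\frac{1+\nu}2},\kappa^{-\frac12}\big\}\Big\}.
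\]
In particular, the larger of the two bounds in Theorem \ref{thm:reg}, capped at $T$, is tight up to a factor $T^{o(1)}$ for every tuning with $\alpha\le\beta$.
\end{theorem}

\begin{corollary}
The infimum of $T\cR$ over all tunings is $T^{3/4+o(1)}$ for $\nu=0$ and $T^{2/3+o(1)}$ for $\nu=1$. Over tunings with $\beta\le\alpha$, it is at least $T^{4/5-o(1)}$ for $\nu=0$ and at least $T^{7/9-o(1)}$ for $\nu=1$.
\end{corollary}

\begin{proof}
The upper bounds are Theorem \ref{thm:reg}. For the lower bounds we may assume that the sum in Theorem \ref{thm:low} is below one. If $\kappa\le1$, then $T^{-1}=(\ba T)^{-1}\kappa\bb\le T^{o(1)}\cR^{2+2/(1+\nu)}$. If $\kappa\ge1$, then $T^{-1}=(\bb T)^{-1}\kappa^{-1}\ba\le T^{o(1)}\cR^{3+(2+\nu)/(1+\nu)}$.
\end{proof}

Up to logarithms, the tuning of \cite{bai} has constant $\alpha$, $\beta=T^{-2/5}$ and $B=T^{2/5}$. For it, the terms $1/(\bb T)$, $\sqrt{\ba}$ and $\kappa^{-1/2}$ all have order $T^{-1/5}$.

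\begin{remark}\label{rem:unc}
Without a constraint, that is, with $c\equiv0$ and without Assumption \ref{as:slater}, the exact exponent for $\nu=0$ is $2/3$ (Appendix \ref{app:unc}). Hence the gap between constrained and unconstrained PG is real for this class.
\end{remark}

\section{Conclusions}

Plain primal-dual PG has exact regret exponent $3/4$ under Lipschitz gradients and $2/3$ under Lipschitz Hessians. Attaining either requires a fast multiplier. Our upper bounds concern one binding constraint. Our lower bounds concern constant step sizes at most one, and take the worst case over the initial multiplier. Several constraints, the degenerate case $\lambda^*=0$, and varying step sizes remain open.

\appendix

\section{Proofs for the Global Convergence Analysis}

Let $L'=L(1+\Lambda)$, so that each $\JL(\cdot,\lambda)$ is $L'$-smooth. We work on the event of Lemma \ref{lem:noise} for the finitely many weight sequences that occur below.

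\subsection{Proof of Lemma \ref{lem:noise}}
The deterministic bounds are immediate. Let $Q$ be the differential action value of $r+\lambda_kc$ under $\pi_{\theta_k}$. Given $(s_{t_i},a_{t_i})$, the sum in $\omega_{k,i}$ has mean $Q(s_{t_i},a_{t_i})+N\JL(\theta_k,\lambda_k)+\cO(2^{-N/t_{\mathrm{mix}}})$. The constant term contributes nothing, since the score has mean zero. Given the earlier rollouts, the law of $s_{t_i}$ is within $\cO(2^{-N/t_{\mathrm{mix}}})$ of $d^{\pi_{\theta_k}}$. The policy gradient theorem states that $\nabla\JL=\E_{s\sim d^{\pi_\theta},a\sim\pi_\theta}[Q\nabla\log\pi_\theta]$. Hence $\omega_{k,i}$ and $\hat J_{k,i}$ have conditional bias at most $T^{-3}$. Up to this bias, each sum in the lemma is $1/B$ times a sum of $(k'-k)B$ martingale differences of norm at most $CN$. The Azuma--Hoeffding inequality for Euclidean martingales gives failure probability $2\exp(-\log^2T/C)$. A union bound over $k,k'$ completes the proof. \qed

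\subsection{Proof of Lemma \ref{lem:geo}}
We have
\begin{equation}\label{eq:phi}
J^*-\Phi=G+\lambda^*J_c+\Lambda(J_c)_-\ge G+\lambda_0|J_c| .
\end{equation}
Since $G$ is nonnegative and $L'$-smooth, $\|\nabla G\|^2\le2L'G$. Thus $|J_c|$ and $\|\nabla G\|$ are as small as we wish on $\mathcal U$ once $\Delta_1$ is small. Now $J_D(\Lambda)\ge\Lambda\delta=2$, while $\JL(\theta,\Lambda)\le5/4$ on $\mathcal U$. With $\epsilon_0\le1/4$, inequality \eqref{eq:gd} gives $\|(\Lambda-\lambda^*)n-\nabla G\|\ge1/(2D)$. For small $\Delta_1$ it follows that $\|n\|\ge1/(4D\Lambda)$ and $|q|\le\|\nabla G\|/\|n\|\le\lambda_0/4$. \qed

\subsection{Proof of Lemma \ref{lem:layer}}
\emph{Step 1: response of the multiplier.} For $u>0$ we claim that
\begin{equation}\label{eq:resp}
x_j\ge u\text{ for }k\le j<k',\quad k'-k\ge\frac{2\Lambda}{\beta u}\qquad\Longrightarrow\qquad\lambda_{k'}\le\frac{\bb\iota^2}{u}.
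\end{equation}
Any $m$ consecutive terms in this range satisfy
\[
-\beta\sum\hat J_j\le-\beta um+\beta\iota\sqrt{m/B}\le-\beta um/2+\bb\iota^2/(2u).
\]
Unrolling $\lambda_{j+1}\le(\lambda_j-\beta\hat J_j)_+$ proves \eqref{eq:resp}. Symmetrically, $x_j\le-u$ gives $\lambda_{k'}\ge\Lambda-\bb\iota^2/u$.

\emph{Step 2: entering $\mathcal U$.} Let $M(\theta)=\max_{\theta'}\{\Phi(\theta')-L'\|\theta'-\theta\|^2\}$, with maximizer $\hat\theta$. Then $\Phi\le M\le J^*$ and $\|\hat\theta-\theta\|\le C$. This max-min problem is strongly concave in $\theta'$ and linear in $\lambda$. So there is a $\hat\lambda\in[0,\Lambda]$ with $\JL(\hat\theta,\hat\lambda)=\Phi(\hat\theta)$ and $\nabla\JL(\hat\theta,\hat\lambda)=2L'(\hat\theta-\theta)$. If $M(\theta)\ge J^*-2\Delta_0$, then \eqref{eq:gd} applies at $\hat\theta$, and
\begin{equation}\label{eq:mgd}
J^*-M(\theta)\le\ea+C\|\hat\theta-\theta\| .
\end{equation}

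Fix a small constant $\tau$. Let $m=\lceil\tau/\alpha\rceil$ and $\theta=\theta_k$, and let $\bar\lambda$ be the average of $\lambda_k,\dots,\lambda_{k+m-1}$. By Lemma \ref{lem:noise}, the parameter stays within $C\tau$ of $\theta$ during these epochs, and $\theta_{k+m}-\theta=\tau\nabla\JL(\theta,\bar\lambda)+\cO(\tau^2)$. Moreover, $\JL(\theta,\bar\lambda)\le\Phi(\theta)+C\tau$. This is immediate if $|x_k|=\cO(\tau)$. Otherwise $x_j$ keeps its sign and $|x_j|\ge\tau$, so Step 1 puts $\bar\lambda$ within $o(1)$ of the minimizing endpoint. Using $\hat\theta$ as a candidate in $M(\theta_{k+m})$, and then smoothness,
\begin{align*}
M(\theta_{k+m})-M(\theta)&\ge2L'\tau\langle\hat\theta-\theta,\nabla\JL(\theta,\bar\lambda)\rangle-C\tau^2\\
&\ge2L'\tau\Big(\Phi(\hat\theta)-\Phi(\theta)-\tfrac{L'}2\|\hat\theta-\theta\|^2\Big)-C\tau^2
\ \ge\ \tau L'^2\|\hat\theta-\theta\|^2-C\tau^2 .
\end{align*}
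Take a small constant $\varsigma\le\Delta_0$, require $\epsilon_0\le\varsigma/2$, and let $\tau$ be a small multiple of $\varsigma^2$. By \eqref{eq:mgd}, the gap $J^*-M$ drops by a constant every $m$ epochs while it exceeds $\varsigma$, and it never rises by more than $C\tau^2$. So it is at most $2\varsigma$ from some $k_0=\cO(1/\alpha)$ onward. Then $L'\|\hat\theta-\theta\|^2\le2\varsigma$, which gives $J^*-\Phi(\theta_k)\le C\sqrt\varsigma\le\Delta_1$.

\emph{Step 3: the layer.} By \eqref{eq:split} and Taylor's theorem,
\begin{equation}\label{eq:dx}
\Delta x_k=\alpha(\mu_k-q_k)\|n_k\|^2+\alpha\langle n_k,\eta_k\rangle+\cO(\alpha^2N^2).
\end{equation}
Let $u=4\varrho/\lambda_0$ and suppose $x_k>u$. Let $j\ge k_0$ be the start of the current stretch above $u$, so that $j=k_0$ or $x_j\le u+C\alpha N$. After the first $\lceil2\Lambda/(\beta u)\rceil$ epochs of this stretch, \eqref{eq:resp} gives $\lambda\le\lambda_0/4$, and hence $\mu-q\le-\lambda_0/2$. Therefore
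\[
x_k\le x_j+C\Big(\frac\kappa u+\alpha\Big)-\frac{\alpha(k-j)}C+C\alpha\iota\sqrt{\frac{k-j}B}\le x_j+C\varrho-\frac{\alpha(k-j)}{2C}.
\]
The case $x_k<-u$ is symmetric. We conclude that
\begin{equation}\label{eq:layer}
|x_k|\le C\varrho+\big(|x_{k_0}|-\alpha(k-k_0)/C\big)_+,
\end{equation}
which proves the lemma. \qed

\subsection{Proof of Lemma \ref{lem:avg}}
All sums run over a window. Write $A\approx A'$ if $A-A'=\tO(\kappa+\bb)$. The quantities $\varrho^2$, $\alpha N^2$ and $\iota\sqrt{\ba}=\iota\sqrt{\kappa\bb}$ are all $\approx0$. In particular, sums of terms $\alpha W_k\eta_k$, $\alpha W_k\eta'_k$ or $\cO(\alpha^2N^2)$ are $\approx0$. The sequence $f_k$ has total variation $\cO(N)$ on a window.

Since $2x_k\Delta x_k=\Delta(x_k^2)-(\Delta x_k)^2$, summation by parts gives $\sum f_kx_k\Delta x_k\approx0$. This is the second claim.

Define the projection term $R_k$ by $\lambda_{k+1}=\lambda_k-\beta\hat J_k+\beta R_k$. Then $\alpha x_k=-\kappa\Delta\lambda_k+\alpha R_k-\alpha\eta_k'$, and summation by parts gives
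\begin{equation}\label{eq:fr}
\alpha\sum f_kx_k\approx\alpha\sum f_kR_k .
\end{equation}
It remains to show that $\alpha\sum|R_k|\approx0$. Both endpoints are at distance at least $\lambda_0$ from $\lambda^*$, so $\mu_{k+1}^2\le(\mu_k-\beta\hat J_k)^2-2\lambda_0\beta|R_k|$. Sum this, multiply by $\kappa$, and use $\hat J_k^2\le C\varrho^2+2\iota^2/B$:
\[
2\lambda_0\alpha\sum|R_k|\le\kappa\Lambda^2-2\alpha\sum\mu_k\hat J_k+\alpha\beta\sum\hat J_k^2\approx-2\alpha\sum\mu_kx_k .
\]
Multiplying \eqref{eq:dx} by $x_k/\|n_k\|^2$ and using the second claim gives $\alpha\sum\mu_kx_k\approx\alpha\sum q_kx_k$. By \eqref{eq:fr} this is $\approx\alpha\sum q_kR_k$. Since $|q_k|\le\lambda_0/4$, the last sum can be absorbed into the left side. \qed

\subsection{Proof of Lemma \ref{lem:shadow}}
As $\langle n,e\rangle=1$, we have $J_c(\tth_k)=\cO(x_k^2)\approx0$. Eliminating $\mu_j-q_j$ between \eqref{eq:split} and \eqref{eq:dx} yields
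\begin{equation}\label{eq:dth}
\Delta\theta_j=-\alpha p_j+e_j\Delta x_j+\alpha(I-e_jn_j^\top)\eta_j+\cO(\alpha^2N^2).
\end{equation}
Since $\Delta\tth_j=\Delta\theta_j-e_j\Delta x_j-x_{j+1}\Delta e_j$,
\[
\tth_{k'}-\tth_k+\alpha\sum p(\tth_j)\approx\alpha\sum\big(p(\tth_j)-p_j\big)-\sum x_{j+1}\Delta e_j .
\]
Both sums on the right are $\cO(N\varrho)$, which settles $\nu=0$. For $\nu=1$, the Jacobians $p'$ and $e'$ are Lipschitz. Taylor's theorem and \eqref{eq:dth} give
\begin{gather*}
\alpha\sum\big(p(\tth_j)-p_j\big)\approx-\alpha\sum(p'e)_j\,x_j,\\
\sum x_{j+1}\Delta e_j\approx\sum x_je_j'\Delta\theta_j\approx-\alpha\sum(e'p)_j\,x_j+\sum(e'e)_j\,x_j\Delta x_j .
\end{gather*}
All three final sums are $\approx0$ by Lemma \ref{lem:avg}. \qed

\subsection{Proof of Theorem \ref{thm:conv}}
The last two bounds follow from Lemma \ref{lem:layer} and from Lemma \ref{lem:avg} with $f=1$. For the first, let $V=G-qJ_c$. At $\lambda=\lambda^*+q(\theta)\in[0,\Lambda]$ we have $\nabla\JL=-p$ and $J^*-\JL=V$. So \eqref{eq:gd} gives $V\le\ea+D\|p\|$ on $\mathcal U$.

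Fix a small constant $\tau$ and $k\ge k_1$, and let $m=\lceil\tau/\alpha\rceil$. Put $P=p(\tth_k)$ and $d=\tth_{k+m}-\tth_k$. Lemma \ref{lem:shadow} and Gronwall's inequality give $d=-\alpha mP+\cO(\tau^2\|P\|+\epsilon)$. The function $G-q(\tth_k)J_c$ is smooth and has gradient $P$ at $\tth_k$. Also $q$ is Lipschitz and $|J_c(\tth_{k+m})|\le\epsilon$. Hence
\[
V(\tth_{k+m})-V(\tth_k)\le\langle P,d\rangle+C\|d\|^2+C\epsilon\|d\|\le-\tfrac\tau2\|P\|^2+C\epsilon^2 .
\]
The bounded sequence $v_i=V(\tth_{k+im})-\ea$ thus satisfies $v_{i+1}\le v_i-(v_i)_+^2/C+C\epsilon^2$. Induction gives $v_i\le C/i+C\epsilon$. Starting from each $k\in[k_1,k_1+m)$, we obtain $G(\tth_k)\le\ea+C\epsilon+C/(\alpha k)$ for all $k\ge k_1$. Finally, smoothness and $\|\nabla G\|^2\le2L'G$ imply $G(\theta_k)\le2G(\tth_k)+Cx_k^2$. The bound is trivial for $k<k_1$. \qed

\section{Proofs for the Regret and Violation Analysis}

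\subsection{Proof of Theorem \ref{thm:reg}}
The incomplete last epoch contributes $\cO(H)=\tO(1/\ba)$. Since $J^*-J_r=G+\lambda^*J_c$, Theorem \ref{thm:conv} shows that $H\sum_k\E[J^*-J_r(\theta_k)]$ and $-H\sum_k\E[J_c(\theta_k)]$ obey the stated bounds.

Let $V^\theta$ be the differential value function of $r$ under $\pi_\theta$. The Bellman equation gives
\[
\E\sum_{k\le K}\sum_{t=(k-1)H}^{kH-1}\big(J_r(\theta_k)-r(s_t,a_t)\big)=\E\sum_{k\le K}\big(V^{\theta_k}(s_{kH})-V^{\theta_k}(s_{(k-1)H})\big).
\]
The right side is at most $C+\sum_k\E\|V^{\theta_{k+1}}-V^{\theta_k}\|_\infty$. Up to an error $T^{-3}$, we have $V^\theta(s)=\sum_{t<N}(\E_\theta[r(s_t,a_t)|s_0=s]-J_r(\theta))$. By the likelihood ratio formula, this sum is $CN^2$-Lipschitz in $\theta$. The total is therefore $\cO(1+\alpha N^3K)=\tO(1+\ba T)$, and $\ba\le\kappa$. The same argument applies to $c$. \qed

\section{Proofs for the Lower Bound Analysis}

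We write $\E_k$ for the expectation given the history before epoch $k$.

\subsection{The hard instances}\label{app:inst}

We use absolute constants $\rho$, $R$, $g$ and $\lambda^*$, chosen in this order in the proofs below. They satisfy $\rho\le1\le R$ and $g,\lambda^*\le1/20$. Let $\psi(t)=\cosh t-1$, and note that $\psi\le|\psi'|\le\psi+1$. Fix the following smooth functions on $\mathbb R$.
\begin{itemize}
\item $S$ is odd and nondecreasing, with $S(t)=t$ for $|t|\le1/20$ and $S(t)=1/10$ for $t\ge1$.
\item $w$ is nondecreasing, with $w=0$ on $(-\infty,-1]$, $w=1$ on $[2,\infty)$, and $w'\ge1/4$ on $[0,1]$.
\item $\phi$ is even and nondecreasing in $|t|$, with $\phi=0$ for $|t|\le\rho/2$ and $\phi=1$ for $|t|\ge\rho$.
\item $b$ is nonnegative and compactly supported, with $b(t)=2-t^2$ for $|t|\le1$.
\end{itemize}
For $\theta=(u,u',y,z)$ and a coefficient $h_0\in[0,2]$, set
\[
J_c=S(gu),\qquad J_r=\tfrac12-\lambda^*J_c-\tfrac{h_0}2J_c^2-S(\Gamma).
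\]
Either $\Gamma=0$, or we choose a \emph{driver} $\mathsf d\in\{u,u'\}$, a length $\ell\le\ve^2$ and a strength $h\le\ell^\nu$, and let $\Gamma=\Gamma_1+\Gamma_2+\Gamma_3+\Gamma_4$ with
\[
\Gamma_1=\ve^2h\ell\,\psi(z-1),\qquad\Gamma_2=\ve h\,\psi(\mathsf d-y),\qquad\Gamma_3=\ve h\ell^2\,w\Big(\frac z\ell\Big)\phi\Big(\frac{\mathsf d-y}\ell\Big).
\]
The term $\Gamma_1$ pulls $z$ toward $1$, and $\Gamma_2$ makes $y$ follow the driver. The gate $\Gamma_3$ pushes $z$ back whenever $y$ lags behind. The term $\Gamma_4$ is zero unless we \emph{use the pump}. In that case $\mathsf d=u$, $h_0\ge h$, and $\Gamma_4=h\ell^2b(u/\ell)(1-w(z/\ell-4))$.

The CMDP has one state. An action has three independently drawn components. The first is a Bernoulli variable with mean $J_r(\theta)$ and equals the reward. The second is a sign with mean $J_c(\theta)$ and equals the cost. The third takes the value $i\in\{0,1,2,3\}$ with probability $\frac14+\frac18\cos(\ve^3u'+i\pi/2)$. It only adds noise to the gradient estimate.

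\emph{Verification of the assumptions.} We have $J_r\in[1/4,3/4]$ and $|J_c|\le1/10$. On $\{\Gamma\le1\}$, the derivatives of $\Gamma$ up to order $2+\nu$ are bounded, because $h\le\ell^\nu$. So Assumptions \ref{as:mix} and \ref{as:smooth} hold with absolute constants. Also $\Gamma\ge0$, with equality at $y=\mathsf d$, $z=1$. Writing $\mu=\lambda-\lambda^*$, we get
\[
J_D(\lambda)=\tfrac12+\max_{|t|\le1/10}\big(\mu t-\tfrac{h_0}2t^2\big).
\]
Thus $J^*=1/2$, and Assumption \ref{as:slater} holds with $\delta=1/20$ and $\lambda_0=\lambda^*$. In particular $\Lambda=40$. Put $\Delta_0=\lambda^*/50$. By \eqref{eq:phi}, both occurrences of $S$ act as the identity near the superlevel set of Assumption \ref{as:gd}.

On this set let $\mathsf n=\|\nabla\JL(\theta,\lambda)\|$. The $y$-derivatives of $\Gamma_2$ and $\Gamma_3$ never have opposite signs, so $\mathsf n\ge\ve h|\sinh(\mathsf d-y)|\ge\Gamma_2$. Where $\phi\ne0$ this gives $\mathsf n\ge\ve h\ell\rho/2$, so $\Gamma_3+|\partial_z\Gamma_3|\le C\mathsf n$. The $z$-derivatives of $\Gamma_1$ and $\Gamma_4$ never have opposite signs, so $\Gamma_1\le|\partial_z\Gamma_1|\le C\mathsf n$. The pump vanishes unless $z\le6\ell$, and there $h\ell^2\le\ve^2h\ell\le C\mathsf n$. Hence
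\[
\Gamma+(\partial_u\Gamma_4)^2/h\le C\mathsf n .
\]
Put $t=\mu-h_0J_c$. Then $gt=\partial_u\JL+\partial_u\Gamma$ and $|\partial_u\Gamma|\le|\partial_y\Gamma|+|\partial_u\Gamma_4|$, so $g|t|\le2\mathsf n+|\partial_u\Gamma_4|$. Concavity of the quadratic now yields
\[
J_D(\lambda)-\JL(\theta,\lambda)\le\Gamma+\min\{|t|,\,t^2/(2h_0)\}\le C\mathsf n .
\]
Here the second entry of the minimum is needed only if $|\partial_u\Gamma_4|>\mathsf n$, and then $h_0\ge h$. This proves \eqref{eq:gd} with $\ea=0$. Every initial point used below has $\Phi(\theta_1)\ge J^*-\Delta_0$.

Two facts will be used repeatedly. First, the estimators are unbiased, and the bounds of Lemma \ref{lem:noise} for a single coordinate scale with the size of the score in that coordinate. Second, $\E[\Reg]+\lambda^*\E[\Vio]$ is the expected sum over time of $G=\frac{h_0}2J_c^2+S(\Gamma)$. So the expected time average of $G$ is at most $2\cR$.

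\subsection{The gate}

Suppose $\Gamma\ne0$ and $y_1=z_1=0$. Put $\xi=\mathsf d/\ell$, $Y=y/\ell$, $Z=z/\ell$, $\gamma=\alpha h$ and $U=\ve^{-2/3}$. Let $k^\dagger$ be the first epoch at which $Z\notin[-2,1]$, or $|\xi-Y|>U$, or the driver is $u$ and $|\xi|>U$. Before $k^\dagger$ we have $\Gamma=o(1)$ and
\begin{align}
\E_k\Delta Y&=\ve\gamma F,\qquad F=\ell^{-1}\sinh(\ell(\xi-Y))+w(Z)\phi'(\xi-Y),\label{eq:Y}\\
\E_k\Delta Z&=\ve^2\gamma\sinh(1-z)-\ve\gamma\,w'(Z)\phi(\xi-Y).\label{eq:Z}
\end{align}
The terms $\Gamma_2,\Gamma_3$ contribute $-\ve\gamma F=\cO(\ve^{1/3}\gamma)$ to $\E_k\Delta\xi$. The scores in $y$ and $z$ are $\cO(|\partial_y\Gamma|)$ and $\cO(|\partial_z\Gamma|)$. So $|\Delta Y|\le CN\ve^{1/3}\gamma$ and $|\Delta Z|\le CN\ve\gamma$. Call an epoch \emph{closed} if $|\xi-Y|\ge\rho$, or if it is not before $k^\dagger$.

\begin{lemma}\label{lem:gate}
Suppose that the following hold w.h.p.
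\begin{itemize}
\item[(i)] For $k\le k^\dagger$, we have $|\xi_k|\le U/4$ if the driver is $u$, and $|\xi_k-Y_k|\le U$ if it is $u'$.
\item[(ii)] Any $m$ consecutive epochs include at least $m/N^5-N^6/\gamma$ closed ones.
\end{itemize}
Then $\cR\ge\ve^2h\ell/C$. Condition (ii) holds if there is an $m_0=\cO(1/\gamma)$ such that, given any history, the expected fraction of closed epochs among the next $m_0$ is at least $1/(CN^4)$.
\end{lemma}

\begin{proof}
If the driver is $u$, then \eqref{eq:Y} pulls $Y$ inward at rate at least $\ve\gamma$ whenever $|Y|\ge U/4+1$. Lemma \ref{lem:drift} gives $|Y|\le U/2$. So in both cases only $Z$ can cause $k^\dagger$. Below $-1$, the drift of $Z$ is at least $\ve^2\gamma$ and its noise has scale $\tO(\ve^2\gamma)$, so $Z\ge-1-o(1)$. During $m$ consecutive epochs in $[0,1]$, equation \eqref{eq:Z} and (ii) bound the increase of $Z$ by
\[
\ve\gamma\Big(2\ve m-\frac m{4N^5}+\frac{N^6}{4\gamma}+C\iota\sqrt m\Big)\le\tO(\ve).
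\]
Thus w.h.p.\ $k^\dagger$ is never reached, and $G\ge\Gamma_1\ge\ve^2h\ell/C$ throughout.

For the last statement, let $q_0=1/(CN^4)$. By Azuma's inequality, w.h.p.\ the closed fractions of any $j$ consecutive blocks of length $m_0$ sum to at least $q_0j-\sqrt{jN}\ge q_0j/2-N/(2q_0)$. This implies (ii).
\end{proof}

\subsection{Proof of Lemma \ref{lem:slow}}
Take $\Gamma=0$, $h_0=1$, $\lambda_1=0$ and $gu_1=-t_0$, where $t_0=\Delta_0/(2\Lambda)$. Whenever $gu\le-t_0/2$, we have $G\ge t_0^2/8$. Since $|\Delta u|\le C\alpha N$, this holds for the first $\lceil1/(C\alpha N)\rceil$ epochs. These take at least $1/(C\ba)$ steps, which proves the first bound.

If $\ba\ge\ve$, the second bound follows from Lemma \ref{lem:primal}, whose proof is independent of this one. Assume $\ba<\ve$. During the first $\lceil\lambda^*/(2\beta)\rceil$ epochs we have $\mu_k\le-\lambda^*/2$. As $\E_k\Delta(gu)=\alpha g^2S'(gu)(\mu_k-x_k)$, these epochs satisfy
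\[
\E_k[gu_{k+1}]\le\max\{gu_k-\alpha/C,\,-t_0\}
\]
when $g$ is small. Lemma \ref{lem:drift} gives $gu_k\le-t_0+\tO(\sqrt{\ba})\le-t_0/2$ throughout them, w.h.p. They take at least $1/(C\bb)$ steps. \qed

\subsection{Proof of Lemma \ref{lem:primal}}
Take the driver $u'$, $\theta_1=0$, $h_0=0$, $\ell=(\ve^6\ba)^{1/(2+\nu)}$ and $h=\ell^\nu$. Before $k^\dagger$, the score in $u'$ is $\cO(\ve^3)$, because $h\ell\le\ve^3$. Its second moment is at least $\ve^6/C$, owing to the third action component. Given the action $a_{t_i}$, the return in $\omega_{k,i}$ has variance at least $1/C$. So each rollout contributes to $\xi$ a martingale difference bounded by $CN\sqrt{\gamma/B}$, with conditional variance at least $\gamma/(CB)$.

The lag $\xi-Y$ has drift $-2\ve\gamma F$. It points inward and has size at least $\ve^{1/2}\gamma$ when $|\xi-Y|\ge\ve^{-1/2}$. Lemma \ref{lem:drift} gives $|\xi-Y|=\tO(\ve^{-1/2})$, which proves (i).

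Consider a block of $m_0=\lceil C'/\gamma\rceil$ epochs, with $C'$ a large constant, and let $W$ be the initial lag. Until $k^\dagger$, the lag after $j\le m_0$ epochs is $W+M_j+o(1)$, where $M_j$ is the martingale part of $\xi$. After $k^\dagger$, extend $M_j$ by independent signs of size $\sqrt\gamma$. Then $\E(W+M_j)^2\ge W^2+j\gamma/C$, and Burkholder's inequality gives $\E(W+M_j)^4\le CN^4(W^2+j\gamma)^2$. By the Paley--Zygmund inequality, $\Pr(|W+M_j|\ge2)\ge1/(CN^4)$ for $j\ge m_0/2$. Hence (ii) holds, and Lemma \ref{lem:gate} yields $\cR\succeq\ell^{1+\nu}$. \qed

\subsection{Proof of Lemma \ref{lem:dual}}
Suppose, for a contradiction, that $\cR\le\ve\bb$. Take $\Gamma=0$, $h_0=1$ and $\theta_1=0$. Let $\langle\cdot\rangle$ denote the expected average over epochs $1,\dots,K$. Lemma \ref{lem:slow}, the identity $G=x^2/2$, and $\alpha\le\kappa\le\ve\bb$ give
\begin{equation}\label{eq:small}
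\frac1{\alpha K}+\langle x^2\rangle+\kappa N^2=o(\bb).
\end{equation}
In this proof $C$ does not depend on $\lambda^*$. Put $\xi=x/(g\sqrt\kappa)$. Since $|x|\ge1/20$ wherever $S'\ne1$,
\begin{equation}\label{eq:dxi}
\E_k\Delta\xi=\beta g\sqrt\kappa\,\big(\mu+\cO(|x|+\alpha N^2)\big),\qquad|\Delta\xi|\le CN\beta\sqrt\kappa .
\end{equation}
Averaging the first relation gives $\langle\lambda\rangle=\lambda^*+o(1)$. The unprojected dual step $d=-\beta\hat J$ is $-\beta$ times an average of $B$ independent signs with mean $x$. So $|d|\le1$, $\E_kd=-\beta x$ and $\E_kd^2\le\beta(\bb+x^2)$. Comparing second and fourth moments gives $\E_k(d+\beta x)_+\ge\beta/(C\sqrt B)$, and hence $\E_kd_+^2\ge\beta(\bb/C-x^2)$. We will also use
\begin{equation}\label{eq:sq}
(\lambda+d)_+^2\ge\lambda^2+2\lambda d+d_+^2\qquad(\lambda\ge0).
\end{equation}

\emph{Step 1: few epochs are bad.} Call an epoch \emph{bad} if $\lambda>1$ or $\xi<-1$. Let $f$ be nondecreasing, smooth on $(0,\infty)$, equal to $\lambda_++\lambda_+^2$ for $\lambda\le2$, and constant for $\lambda\ge3$. The projection does not change $f$. If $x\le0$, then $d$ stochastically dominates a symmetric variable with variance $\beta\bb$. We use Jensen's inequality and \eqref{eq:sq} for $\lambda\le1$, and Taylor's theorem for $\lambda>1$. This gives, for $x\le0$,
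\[
\E_k\Delta f\ge\beta(x_-+\bb/2)\mathbf 1\{\lambda\le1\}-C\beta\bb\lambda .
\]
Let $\chi(\xi)\in[0,1]$ be smooth, with $\chi=1$ for $\xi\le-1$ and $\chi=0$ for $\xi\ge0$. Write $\Delta(\chi f)=\chi\Delta f+f\Delta\chi+\Delta\chi\Delta f$. By \eqref{eq:dxi} and $0\le f\le C\lambda$, the second term has conditional mean at least $-C\beta\sqrt\kappa\lambda$. The third term has average $\cO(\beta N\sqrt{\kappa\bb})=o(\beta\bb)$, because $\langle|d|\rangle\le2\sqrt{\bb}$. The left side has average $\cO(1/K)=o(\beta\bb)$. Dividing by $\beta(\sqrt\kappa+\bb)$ gives $\langle\mathbf 1\{\xi<-1,\lambda\le1\}\rangle\le C\lambda^*+o(1)$. Together with Markov's inequality,
\[
\langle\mathbf 1_{\mathrm{bad}}\rangle\le C\lambda^*+o(1).
\]

\emph{Step 2: the policy leaves budget unused.} Let $\varphi$ be smooth and convex, with $\varphi=0$ on $[0,16]$ and $\varphi'=1$ on $[17,\infty)$. Define
\[
W(\xi,\lambda)=\tfrac12\xi^2+\tfrac12\lambda_+^2-\varphi(\mu^2+\xi_-^2).
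\]
It is nondecreasing in $\lambda$ for $\lambda\le0$ and nonincreasing for $\lambda\ge\Lambda$. So the projection cannot decrease it. By \eqref{eq:dxi}, the first-order part of $\E_k\Delta W$ equals
\[
\beta\big(-\lambda^*x+2\varphi'\mu x_++\cO(x^2+\alpha N^2)\big).
\]
The middle term is nonnegative, since $x>0$ and $\varphi'>0$ force $\mu>4$. The last term of $W$ has a Lipschitz gradient, and it vanishes along the whole step unless the epoch is bad. By \eqref{eq:sq}, the remainder is therefore at least $\frac12d_+^2-C(d^2+(\Delta\xi)^2)\mathbf 1_{\mathrm{bad}}$. Also $|W|\le C/\kappa$, so $\langle\Delta W\rangle/\beta\le C/(\alpha K)$. Averaging and using \eqref{eq:small},
\[
\lambda^*\langle x\rangle\ge\bb/C-C\lambda^*\bb-o(\bb).
\]
Choose the constant $\lambda^*$ small enough that the right side is at least $\bb/(2C)$. Since $J^*-J_r\ge\lambda^*x$, this gives $\cR\ge\bb/(2C)-\cO(1/K)$, a contradiction. \qed

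\subsection{Proof of Lemma \ref{lem:ratio}}
By Lemma \ref{lem:slow} we may assume $\ba,\bb\ge1/T$. Let $\bar\ell=\min\{1,\sqrt\kappa\}$ and $\bar h=\min\{\bar\ell^{\,\nu},\kappa^{-1/2}\}$. The claim is $\cR\succeq\bar h\bar\ell$.

We use the driver $u$, start at $\lambda_1=\lambda^*$, and set
\[
v=\mu\sqrt\kappa/\ell,\qquad X=(\xi,v),\qquad\vartheta=g\sqrt{\alpha\beta},\qquad m=\lceil1/\vartheta\rceil .
\]
Before $k^\dagger$, the iterates satisfy
\begin{equation}\label{eq:osc}
\xi_{k+1}=\xi_k+\vartheta v_k+\mathsf e_k,\qquad v_{k+1}=\mathcal P_I[v_k-\vartheta\xi_k+\mathsf e_k'],
\end{equation}
where $I$ is the rescaled interval $[0,\Lambda]$. The term $\mathsf e'_k$ is noise. The term $\mathsf e_k$ consists of noise and the drift caused by $G$. Over $j$ epochs, the two noises sum to at most $\iota\sqrt{j\alpha\bb}/\ell$ and $\iota\sqrt{j\alpha\ba}/\ell$ respectively, w.h.p. By Lemma \ref{lem:spread}, a state with $\|X\|\ge1/2$ produces many closed epochs. So the task is to keep $X$ away from zero.

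\emph{Case 1: $\ba+\bb\le\ve^7\bar h\bar\ell^{\,2}$.} Here the pump sustains the oscillation. Take $\ell=\ve^2\bar\ell$, $h=\ve^2\bar h$, $h_0=\beta+h/g^2$ and $X_1=(1,0)$, and use the pump. Then $\gamma/\vartheta=h\sqrt\kappa/g=o(1)$, and the noise over $j$ epochs is $\tO(\sqrt{\ve\gamma j})$. While $\|X\|=\cO(1)$, we have $|\mu|=o(1)$ and the projection is inactive. Define
\[
A_\pm=\begin{pmatrix}1-\vartheta^2\pm\gamma&\vartheta\\-\vartheta&1\end{pmatrix},\qquad Q_\pm(X)=\xi^2+v^2+(\pm\gamma/\vartheta-\vartheta)\,\xi v .
\]
Then $\E_kX_{k+1}=A_-X_k-(\gamma b'(\xi_k),0)+o(\gamma)$. For $|\xi_k|\le1$ this equals $A_+X_k+o(\gamma)$. Since $\vartheta Q_\pm(X)=\det(A_\pm X,X)$ and $\det A_\pm=1\pm\gamma$, we have $Q_\pm(A_\pm X)=(1\pm\gamma)Q_\pm(X)$. Also $0.9\|X\|^2\le Q_\pm(X)\le1.1\|X\|^2$.

It follows that $\E_kQ_-(X_{k+1})\le(1-\gamma)Q_-(X_k)+C_1\gamma(1+\|X_k\|)$, where $C_1$ depends only on $b$. Choose $R$ large in terms of $C_1$. As long as $1/2\le\|X_k\|\le R$,
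\[
\E_kQ_-(X_{k+1})\le\max\{Q_-(X_k)-\gamma,\ R^2/4\},\qquad\E_kQ_+(X_{k+1})\ge\min\{Q_+(X_k)+\gamma/8,\ 1/2\}.
\]
For the second inequality, use $A_+$ when $\|X_k\|\le1$. When $\|X_k\|>1$, the mean step has length at most $\|X_k\|/10$. Lemma \ref{lem:drift}, applied to $Q_-$ and $-Q_+$, shows that w.h.p.\ $Q_-\le R^2/4+o(1)$ and $Q_+\ge1/2-o(1)$. Hence $1/2\le\|X_k\|\le R$ up to $k^\dagger$, which gives (i).

Over $m$ epochs, the partial sums of $\mathsf e_k$ are at most $2gR+o(1)$ in absolute value. The partial sums of $\mathsf e'_k$ and the changes of $Y$ are $o(1)$. Choose $g\le\rho/(10R)$. Lemma \ref{lem:spread} shows that a constant fraction of any $m$ consecutive epochs before $k^\dagger$ is closed. As $m\le1/\gamma$, condition (ii) holds, and Lemma \ref{lem:gate} gives $\cR\succeq\bar h\bar\ell$.

\emph{Case 2: Case 1 fails, and $\kappa\ge\ve^4$ or $\bb\ge\ve\sqrt\kappa$.} If $\kappa\ge\ve^4$, then $\ba\succeq\ba+\bb\succeq\bar h\bar\ell$, and Lemma \ref{lem:primal} applies. Otherwise $\kappa\le\ve\bb$, and Lemma \ref{lem:dual} gives $\cR\succeq\bb\succeq\sqrt\kappa\ge\bar h\bar\ell$.

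\emph{Case 3: $\kappa<\ve^4$ and $\ve^7\kappa^{1+\nu/2}/2\le\bb<\ve\sqrt\kappa$.} This covers all remaining tunings. Here the dual noise sustains the oscillation. Take $\ell=\lambda^*\sqrt\kappa/4$, $h=\ve^8\ell^\nu$, $h_0=0$ and $\theta_1=0$, without the pump. Then $[-4,4]\subseteq I\subseteq[-C,C]$. Put $\sigma^2=\alpha\bb/\ell^2$, so that
\[
\gamma\le\sigma^2\le C\ve\vartheta .
\]
The variance of $\mathsf e_k'$ lies between $\sigma^2/2$ and $\sigma^2$. The mean and the variance of $\mathsf e_k$ are both $o(\sigma^2)$. Before $k^\dagger$ we have $\|n\|=g$ and $q=o(1)$. So the proof of \eqref{eq:layer} applies with $k_0=1$. It gives $|\xi_k|\le C$ w.h.p., which is (i).

Let $f(X)$ be a smooth nondecreasing function of $\|X\|$, equal to $\|X\|^2$ for $\|X\|\le1$ and constant for $\|X\|\ge2$. The projection does not change $f$, and the linear part of \eqref{eq:osc} does not decrease $\|X\|$. So before $k^\dagger$ we always have $\E_k\Delta f\ge-C\sigma^2$. If $\|X_k\|<1/2$, the step stays in the unit ball w.h.p., and $\E_k\Delta f\ge\sigma^2/4$. Sum these bounds over $m_1=\lceil C'/\sigma^2\rceil$ epochs, with $C'$ large. Since $f$ is bounded, in expectation a constant fraction of these epochs have $\|X_k\|\ge1/2$ or $k\ge k^\dagger$.

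Because $m\sigma^2=\cO(\ve)$, the perturbations in Lemma \ref{lem:spread} are $o(1)$ w.h.p. Each such epoch is thus followed, within $m$ epochs, by at least $m/C$ closed ones. If $k^\dagger$ intervenes, we apply the lemma to the recursion continued without perturbations. Each closed epoch is counted at most $m+1$ times. So the last condition of Lemma \ref{lem:gate} holds with $m_0=m_1+m$, and $\cR\succeq h\ell\succeq\bar h\bar\ell$. \qed

\subsection{Proof of Remark \ref{rem:unc}}\label{app:unc}
Let $c\equiv0$ and $G=J^*-J_r$. By Lemma \ref{lem:noise}, the conclusion of Lemma \ref{lem:shadow} holds from the first epoch with $\tth=\theta$, $p=\nabla G$ and $\epsilon=2\iota\sqrt{\ba}$. The recursion in the proof of Theorem \ref{thm:conv}, with $V=G$, keeps the iterates in the superlevel set. For $\ea=0$ it gives regret $\tO(1/\ba+\sqrt{\ba}\,T)$, which is $\tO(T^{2/3})$ at $\ba=T^{-2/3}$.

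Conversely, set the cost to zero in the hard instances, delete the term $\lambda^*S(gu)$ from $J_r$, and decrease the constant $\Delta_0$ so that $S$ is still the identity on the superlevel set. The first part of Lemma \ref{lem:slow} and the proof of Lemma \ref{lem:primal} are unaffected. They give $\cR\succeq\min\{1,1/(\ba T)+\sqrt{\ba}\}\ge T^{-1/3}$. \qed

\section{Auxiliary Lemmas}

\begin{lemma}\label{lem:drift}
Let $d>0$ and $X_1\le R_0$, and suppose $X_{k+1}\le\max\{X_k-d,R_0\}+\mathsf e_k$ for $k<k'$. If every sum of $m$ consecutive $\mathsf e_k$ is at most $\sigma\sqrt m$, then $X_{k'}\le R_0+\sigma+\sigma^2/d$.
\end{lemma}
\begin{proof}
Unrolling the recursion gives $X_{k'}\le R_0+\max_{m\ge0}(\sigma\sqrt{m+1}-dm)$. Now use $\sqrt{m+1}\le1+\sqrt m$ and $\sigma\sqrt m-dm\le\sigma^2/(4d)$.
\end{proof}

\begin{lemma}\label{lem:spread}
There is an absolute constant $\rho>0$ with the following property. Let \eqref{eq:osc} hold for $0\le k<m=\lceil1/\vartheta\rceil$, where $\vartheta\le1/20$, $I\supseteq[-4,4]$, $v_0\in I$, and $|v_k|\le R_0$ with $R_0\ge1$. Suppose that all sums of consecutive $\mathsf e_k$, all sums of consecutive $\mathsf e_k'$, and all differences $Y_i-Y_j$ are at most $\rho/4$ in absolute value. If $\|(\xi_0,v_0)\|\ge1/2$, then $|\xi_k-Y_k|\ge\rho$ for at least $\rho m/(8R_0)$ indices $k\le m$.
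\end{lemma}
\begin{proof}
If $|\xi_j-Y_j|\ge2\rho$ for some $j$, then $|\xi_k-Y_k|\ge\rho$ whenever $|k-j|\le\rho/(2R_0\vartheta)$, and we are done. Otherwise $|\xi_k-\xi_0|\le5\rho$ for all $k$. The sequence $v'_k=\mathcal P_I[v_0-k\vartheta\xi_0]$ is monotone and satisfies $v'_{k+1}=\mathcal P_I[v'_k-\vartheta\xi_0]$. Projection is monotone and nonexpansive, so
\[
(v_{k+1}-v'_{k+1})_+\le\big((v_k-v_k')_+-\vartheta(\xi_k-\xi_0)+\mathsf e'_k\big)_+ .
\]
Unrolling this inequality and its mirror image gives $|v_k-v_k'|\le6\rho$.

Let $m'=\lfloor m/3\rfloor$. By the first equation in \eqref{eq:osc}, the average of $v_k$ over each of the first three runs of $m'$ indices is $\cO(\rho)$. The same then holds for $v'_k$. Monotonicity gives $v'_{m'},v'_{2m'}=\cO(\rho)$. For small $\rho$, neither value is affected by the projection, and so $\xi_0,v_0=\cO(\rho)$. All implied constants are absolute. For small $\rho$ this contradicts $\|(\xi_0,v_0)\|\ge1/2$.
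\end{proof}

\end{document}
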